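# The Smoothed Complexity of Local Search for the Conditional Geometric Score Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional geometric score model of Gotoh and Takeda, also known as the extended ν-support vector machine, is nonconvex for large confidence levels and is then solved by local search. We study the number of steps of this search, from the worst initial solution, when the data in $\mathbb R^n$ are perturbed by Gaussian noise. For polynomially many points and sufficiently small inverse-polynomial noise, the smoothed complexity of the successive linear programming method is shown to be $\exp(n^{1/3+o(1)})$. The lower bound also holds for the original pivoting method under every pivot rule, while every pivot rule stops within $\exp(n^{1/2+o(1)})$ steps in expectation. The lower bound rests on the fact that the noise itself builds an exponentially precise hard instance of dimension about $n^{1/3}$.

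The 2020 MSC: 68Q25, 68T10, 90C26

Keywords: conditional value-at-risk, nonconvex programming, local search, smoothed analysis, pivot rule

## 1 Introduction

Mathematical programming approaches to two-class classification construct a hyperplane $\{x\mid\langle w,x\rangle+b=0\}$ from training data

$$(x^1,y^1),\dots,(x^\ell,y^\ell)\in\mathbb R^n\times\{\pm1\}.$$

Gotoh and Takeda [6] minimize the conditional value-at-risk, at level $\beta$, of the negated geometric score $-y(\langle w,x\rangle+b)/\|w\|$. When the optimal value is negative, this *conditional geometric score* (CGS) model coincides with ν-support vector classification. When it is positive, the constraint $\|w\|=1$ makes the problem nonconvex. The best classifiers reported in [6] come from the nonconvex case.

Two local search methods are used in this case, and both replace the sphere by its tangent hyperplane at the current point. The method of [6], which follows [12], makes one improving pivot in the resulting linear program. The method of Takeda and Sugiyama [13], a modification of that of Pérez-Cruz et al. [10], solves the linear program completely. Both terminate finitely.

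The usual way to explain the speed of such methods is smoothed analysis [11]: the data are perturbed by small noise, and the expected number of steps is bounded. Polynomial bounds of this kind, valid for all initial solutions, are known for the $k$-means method [2] and for local max-cut on complete graphs [1]. In this paper we show that the CGS model behaves differently. Our results are

i) after perturbation there can be an initial solution from which both methods need $\exp(n^{1/3-o(1)})$ steps, whatever pivots are chosen,

ii) the successive linear programming method needs at most $\exp(n^{1/3+o(1)})$ steps in expectation, so the exponent $1/3$ is exact,

iii) the pivoting method needs at most $\exp(n^{1/2+o(1)})$ steps in expectation, whatever pivots are chosen.

The exponent has a simple explanation. An instance of dimension $k$ that forces $2^k$ steps has about $k^2$ coefficients, each needed to about $k$ bits. A random face matches it with probability about $2^{-k^3}$, and there are $2^{\Omega(n)}$ faces to choose from.

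The paper is organized as follows. Section 2 describes the problem and the algorithms, and states the main theorem. Section 3 proves the lower bound, and Section 4 proves the upper bounds. Section 5 discusses earlier work, and Section 6 records what remains open.

## 2 Local Search for the CGS Optimization

### 2.1 Basic Solutions and Multipliers

Let $I=\{1,\dots,\ell\}$ and $I^\pm=\{i\mid y^i=\pm1\}$, and give each point probability $1/\ell$. Put $a_i=-y^ix^i$ and $\kappa=(1-\beta)\ell/2$. For $\xi=(w,\alpha_+,\alpha_-)$ define the residuals

$$\rho_i(\xi)=\langle a_i,w\rangle-\alpha_\pm,\qquad i\in I^\pm .$$

With $\alpha_\pm=\alpha\pm b$, the CGS problem of [6], multiplied by $2\kappa$, is

$$\text{minimize}\quad F(\xi):=\kappa(\alpha_++\alpha_-)+\sum_{i\in I}[\rho_i(\xi)]^+\quad\text{subject to}\quad\|w\|=1. \tag{1}$$

We call the data *nonconvex* if the optimal value is positive.

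**Assumption 2.1**

- ▷ *$(1-\beta)\ell$ is an odd integer, $0<\kappa<\min\{|I^+|,|I^-|\}$, and $\ell\ge n+2$.*
- ▷ *The labels are fixed, and $a_i=\bar a_i+\sigma g_i$, where $\|\bar a_i\|\le1$, $0<\sigma\le1$, and the $g_i$ are independent standard Gaussian vectors.*

The parity condition places $\beta$ on a grid of spacing $2/\ell$ and makes the optimal $\alpha_\pm$ unique for each $w$.

A *basic solution* is a point $\xi$ with $\|w\|=1$ at which $n+1$ linearly independent residuals vanish. Their index set $B(\xi)$ is the *basis*. It meets both classes and determines $\xi$ up to sign. With probability one no other residual vanishes, and we assume this general position throughout.

For a unit vector $\bar w$, consider the linearized problem

$$(\mathrm{LP}(\bar w))\qquad\text{minimize}\quad F(\xi)\quad\text{subject to}\quad\langle\bar w,w\rangle=1 .$$

This is Problem (23) of [6] with the slack variables eliminated. Its vertices are the feasible multiples of basic solutions. An edge keeps $n$ basic residuals at zero and ends when a new residual vanishes.

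Each vertex $\xi$ has unique *multipliers* $\lambda\in\mathbb R^I$ and $\psi\in\mathbb R$ such that $\lambda_i=1$ if $\rho_i(\xi)>0$, $\lambda_i=0$ if $\rho_i(\xi)<0$, and

$$\sum_{i\in I}\lambda_ia_i=\psi\bar w,\qquad\sum_{i\in I^+}\lambda_i=\sum_{i\in I^-}\lambda_i=\kappa. \tag{2}$$

For every $\xi'$ we then have

$$F(\xi')-\psi\langle\bar w,w'\rangle=\sum_{i\in I}\big([\rho_i(\xi')]^+-\lambda_i\rho_i(\xi')\big). \tag{3}$$

Hence $\psi=F(\xi)$. The edge that makes a basic residual $\rho_i$ negative is improving exactly when $\lambda_i<0$, and the edge that makes it positive is improving exactly when $\lambda_i>1$. The vertex is optimal exactly when $\lambda\in[0,1]^I$, and it is the unique optimum if all basic multipliers lie in $(0,1)$.

### 2.2 The Algorithms and the Main Theorem

Both algorithms start from a basic solution $\xi_0$.

**Algorithm 2.2** *(Pivoting [6]) If $\xi_{t-1}$ is optimal for $\mathrm{LP}(w_{t-1})$, stop. Otherwise take any adjacent vertex $\xi$ with smaller $F$, and put $\xi_t=\xi/\|w\|$.*

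**Algorithm 2.3** *(Successive linear programming [13]) If $\xi_{t-1}$ is optimal for $\mathrm{LP}(w_{t-1})$, stop. Otherwise take an optimal vertex $\xi$, and put $\xi_t=\xi/\|w\|$.*

For nonconvex data, let $T_{\rm piv}$ and $T_{\rm LP}$ be the largest numbers of steps of these algorithms, over all initial solutions and all choices. For other data set them to zero. We write $L=\log(\ell/\sigma)$ and assume that $n$ is large. All implicit constants are absolute.

**Theorem 2.4** *There are absolute constants $c$ and $C$ such that the following hold under Assumption 2.1.*

1. *Let $k=\lfloor(n/\log n)^{1/3}\rfloor$. If $\beta\ell\ge3n$ and $2^{-k}\le\sigma\le\ell^{-c}$, there are labels and means with this property. With probability $1-o(1)$ the data are nonconvex, and there is a basic solution from which every run of either algorithm takes at least $2^{k-1}-2$ steps.*
2. *For all labels and means, $\mathrm E[T_{\rm LP}]\le\exp(Cn^{1/3}L^2)$.*
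3. *For all labels and means, $\mathrm E[T_{\rm piv}]\le\exp(Cn^{1/2}L)$.*

In particular, if $\ell$ and $1/\sigma$ are polynomial in $n$, $\beta\ell\ge3n$ and $\sigma\le\ell^{-c}$, then

$$\sup_{\text{labels, means}}\mathrm E[T_{\rm LP}]=\exp\big(n^{1/3+o(1)}\big).$$

## 3 Lower Bound for Every Pivot Rule

In Section 3.1 we construct a hard polyhedron of dimension $k$. In Section 3.2 we show that the noise reproduces it on one of exponentially many faces.

### 3.1 A Polyhedron with a Long Chain

Consider a system $M\zeta\le\mathbf b$ of $2k-2$ inequalities in $\mathbb R^k$. A *chain* is a sequence $G_1,\dots,G_N$ of sets of $k$ independent rows, consecutive sets differing in one row, such that the points $\zeta_t=M_{G_t}^{-1}\mathbf b_{G_t}$ satisfy the following.

- (C1) All inequalities outside $G_t$ are strict at $\zeta_t$.
- (C2) For $t<N$, the entry of $M_{G_t}^{-\top}\zeta_t$ at the row $G_t\setminus G_{t+1}$ is negative, and the other entries are positive.
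- (C3) For $t<N$, all entries of $M_{G_{t+1}}^{-\top}\zeta_t$ are positive.

**Lemma 3.1** *There is a constant $C_0$ such that for each $k\ge3$ there is a system $(M,\mathbf b)$ with the following property. Every system within $2^{-C_0k}$ of it, entry by entry, has a chain of length $2^{k-1}-1$. Its entries, the norms $\|\zeta_t\|$ and the entries in (C2) and (C3) are at most $2^{C_0k}$ in absolute value.*

**Proof.** Put $h=2^{2-k}$ and consider the inequalities

$$\pm u_j-u_{j+1}\le2^{-j},\qquad j=1,\dots,k-1.$$

For $x\in(-1,1)$ define $u(x)$ by $u_1=x$ and $u_{j+1}=|u_j|-2^{-j}$. Then $|u_j|<2^{1-j}$ up to the first zero coordinate. If $u_p=0$, then $u_{p+1}=-2^{-p}$ and $u_j=2^{1-j}$ for $j\ge p+2$.

Each of $u_1,\dots,u_{k-1}$ lies in $h\mathbb Z$ exactly when $x$ does. It follows that exactly one of them, say $u_p$, vanishes when $x\in h\mathbb Z$, and none vanishes otherwise. The $2^{k-1}-1$ grid points therefore give vertices, and consecutive ones are adjacent. At such a vertex both rows of level $p$ and one row of every other level are tight. The remaining slacks are at least $2h$. Solving the tight equations outward from level $p$ shows that the inverse of their matrix has entries in $[-1,1]$.

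Let $f_a(u)=2au_1-\sum_{j<k}2^{1-j}u_{j+1}$. Summing the identities $u_j^2=(u_{j+1}+2^{-j})^2$ and using $|u_k|=h/2$, we obtain

$$f_a(u(x))=2ax-x^2+\text{const}\qquad\text{at grid points }x. \tag{4}$$

Write $\nabla f_a$ as a combination of the rows tight at $u(x)$, with coefficients $\mu_j^\pm$. Put $s_j=\mu_j^++\mu_j^-$ and $d_j=\mu_j^+-\mu_j^-$. The equations are

$$d_1=2a,\qquad d_{j+1}=s_j-2^{1-j},\qquad d_k=0,\qquad s_j=\operatorname{sign}(u_j)\,d_j\quad(j\ne p).$$

Forward induction gives $|d_j/2-u_j|=|a-x|$ for $j\le p$. Backward induction gives $s_j=2^{2-j}-h\ge h$ for $p<j<k$, and $s_p=h$. Thus, if $|a-x|\le3h/4$, the two coefficients of level $p$ are $h/2\pm|a-x|$, and those of the other tight rows are at least $h/2$.

Take $a=x+3h/4$. At $u(x)$ exactly one coefficient is negative, and it equals $-h/4$. It belongs to the row released on the way to $u(x+h)$, since $f_a$ increases along that edge by (4). At $u(x+h)$ all coefficients are at least $h/4$.

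Finally put $\epsilon=h/16$ and change variables by

$$\zeta^{(1)}=u_1+3h/4,\qquad\zeta^{(j)}=\sqrt\epsilon\,(u_j-2^{1-j}/\epsilon)\quad(j\ge2).$$

The gradient of $\|\zeta\|^2$ with respect to $u$ at $u(x)$ is $\nabla f_{x+3h/4}+2\epsilon(0,u_2,\dots,u_k)$. The second term changes each coefficient by at most $h/8$, so (C1) to (C3) hold. In the new variables all entries and all inverses $M_{G_t}^{-1}$ are bounded by $2^{O(k)}$, and all strict inequalities hold with margin $2^{-O(k)}$. They persist under perturbations of size $2^{-C_0k}$ for large $C_0$. □

### 3.2 Finding the Chain in the Noise

Let $q=\lfloor n/(4k)\rfloor$, so that $q\ge k^2(\log n)/5$. Reserve $k$ coordinates of $\mathbb R^n$, with unit vectors $f_1,\dots,f_k$. Divide the others, with unit vectors $e_j$, into blocks $V,U_1,\dots,U_k$ of size $q$ and a block $U_0$ of size at least $n/2$. Put

$$\bar e=\frac1q\sum_{j\in V}e_j,\qquad\kappa_0=\kappa-\frac12,\qquad\tau=\frac{6\kappa_0}{1+2\kappa_0},$$

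and choose the means as follows.

| points | class | means $\bar a_i$ |
|---|---|---|
| frame | $+$ | $\pm e_j$ for $j\in U_0\cup V$; $\ \pm e_j-f_l$ for $j\in U_l$, $l\ge1$; $\ f_1,\dots,f_k$ |
| chain | $+$ | $2k-2$ copies of $\bar e$ |
| upper | $+$ | $\kappa_0$ copies of $2\bar e$ |
| upper | $-$ | $\kappa_0$ copies of $(1-\tau)\bar e$ |
| one point $a_*$ | $-$ | $-\tau\bar e$ |
| lower | $-$ | all remaining points, at $-(1+\tau)\bar e$ |

There are enough points because $\beta\ell\ge3n$. The means have norm at most $2$. Scaling all data does not affect the algorithms, so we may use these means with noise $2\sigma$, which we again denote by $\sigma$. With probability $1-o(1)$ we have $\|g_i\|\le\ell$ for all $i$.

The vector $\hat a=a_*+2\sum_{\rm upper}a_i$ has mean zero. Put $\tilde a_i=a_i+\hat a$ for frame and chain points. Apply $[\rho]^+\ge\lambda\rho$ with $\lambda=1$ on the upper points and $\lambda=1/2$ on $a_*$ and one frame point. This gives

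$$F(\xi)\ge\tfrac12\max_{\rm frame}\langle\tilde a_i,w\rangle .$$

Without noise the maximum is at least $\|w\|_\infty/2$. Hence the data are nonconvex if $c$ is large.

For a sign vector $s$ indexed by $U_0\cup\dots\cup U_k$, let $J_s$ consist of the $n-k$ frame points with means $s_je_j$ $(j\in U_0)$, $s_je_j-f_l$ $(j\in U_l)$ and $e_j$ $(j\in V)$. Let $w_s$ be the point nearest the origin in the $k$-dimensional flat

$$\mathcal A_s=\{w\mid\langle\tilde a_i,w\rangle=1,\ i\in J_s\}.$$

Put $v_0^s=w_s/\|w_s\|$, and let $Q_s=(v_1^s,\dots,v_k^s)$ be an orthonormal basis of the directions of $\mathcal A_s$. Without noise, direct computation gives the following.

- ▷ $w_s$ has coordinates $s_j$ on $U_0$, $1$ on $V$, $s_j/(q+1)$ on $U_l$, and $-q/(q+1)$ along $f_l$.
- ▷ $w_s$ is a combination of the points of $J_s$ with coefficients $1$ or $1/(q+1)$. All other frame points have $\langle\tilde a_i,w_s\rangle\le1-2/(q+1)$.
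- ▷ We may take $v_l^s=(f_l+\sum_{j\in U_l}s_je_j)/\sqrt{q+1}$ for $l\ge1$.

The matrix of the means in $J_s$ has all singular values at least $1$. So, for a suitable choice of $Q_s$, the noise moves all these quantities by at most $\sigma\ell^{O(1)}$, uniformly in $s$. We take $c$ so large that such errors are below $\ell^{-3}$.

**Lemma 3.2** *Let $\theta=2^{-(C_0+1)k}$ and $R=2^{-(2C_0+3)k}$. With probability $1-o(1)$ there are a sign vector $s$ and a system $(M',\mathbf b')$ within $2^{-C_0k}$ of $(M,\mathbf b)$ such that every chain point $i$ satisfies*

$$\langle\tilde a_i,\,w_s+RQ_s\zeta\rangle-1=\sigma\theta R\,(M_i'\zeta-\mathbf b_i')\qquad\text{for all }\zeta\in\mathbb R^k. \tag{5}$$

**Proof.** Let $\bar g$ be the average of $g_i$ over the $q$ points with means $e_j$, $j\in V$. Averaging their equations shows that, for a chain point $i$,

$$\langle\tilde a_i,w\rangle-1=\sigma\langle g_i-\bar g,w\rangle\qquad\text{on }\mathcal A_s .$$

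Put $\omega=\theta R2^{-C_0k}/n$. Let $A_s$ be the event that, for every chain point $i$, the number $\langle g_i-\bar g,v_l^s\rangle$ is within $\omega$ of $\theta M_{il}$ for $l\ge1$, and within $\omega$ of $-\theta R\mathbf b_i/\|w_s\|$ for $l=0$. This event implies (5). We show that some $A_s$ occurs.

Call $s$ *good* if $\sum_l\langle\bar g,v_l^s\rangle^2\le1/(k\sqrt{\log n})$. For the noise-free vectors this sum has mean $(k+1)/q=O(1/(k\log n))$. By Markov's inequality, with probability $1-o(1)$ a fraction $1-o(1)$ of all $s$ is good. Condition on such an outcome of all points other than the chain points.

The event $A_s$ places $(2k-2)(k+1)$ independent standard Gaussians in a box. For good $s$, every point of the box has squared norm $o(1)$. Hence

$$\mathrm P(A_s)=(1-o(1))\,p^{k+1},\qquad p:=(2\omega/\sqrt{2\pi})^{2k-2}\ge2^{-O(k^2)}. \tag{6}$$

Now take two sign vectors $s,s'$, and let $c_l$ be the noise-free value of $\langle v_l^s,v_l^{s'}\rangle$. Keep all conditions of $A_s$, and those conditions of $A_{s'}$ for which $|c_l|\le1/2$. The Gram matrix of the corresponding vectors is nearly block diagonal, with blocks $(1)$ or $\begin{pmatrix}1&c_l\\c_l&1\end{pmatrix}$.

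Indeed, apart from the noise, the only other entries are $O(k)$ products of a vector $v_0$ with a vector $v_l$, each of size $O(1/\sqrt{qn})$. The absolute values of all errors sum to $o(1/k)$, so they change the determinant by a factor $1+o(1/k)$. Bounding the Gaussian density by its maximum gives

$$\mathrm P(A_s\cap A_{s'})\le(1+o(1))\,p^{2k+2}\prod_{l=0}^k\chi(|c_l|),\qquad\chi(t)=\begin{cases}e^{2kt^2}&t\le1/2,\\1/p&t>1/2.\end{cases}$$

The function $\chi$ is nondecreasing.

Let $s,s'$ be independent and uniform, and let $Z_l$ be the average of $s_js_j'$ over $U_l$. The $Z_l$ are independent, $|c_0|\le|Z_0|+1/k$, and $|c_l|\le|Z_l|+1/q$ for $l\ge1$. The standard bounds for sums of random signs give

$$\mathrm E\,e^{4kZ_l^2}\le(1-8k/q)^{-1/2},\qquad\mathrm P\{|Z_l|>1/4\}\le2e^{-q/32}.$$

Therefore

$$\mathrm E\prod_l\chi(|c_l|)\le\exp O\big(1/k+k^2/q+ke^{-q/32}/p\big)=1+o(1).$$

With (6), the number $Y$ of events $A_s$ that occur satisfies $\mathrm EY^2\le(1+o(1))(\mathrm EY)^2$. Thus $\mathrm P\{Y>0\}=1-o(1)$. □

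**Proof of Theorem 2.4, part 1.** Take $s$ from Lemma 3.2 and the chain $(G_t,\zeta_t)$ of $(M',\mathbf b')$. Define

$$w^t=w_s+RQ_s\zeta_t,\qquad\xi^t=\big(w^t,\ 1-\langle\hat a,w^t\rangle,\ \langle a_*,w^t\rangle\big).$$

Frame and chain points have residual $\langle\tilde a_i,w^t\rangle-1$. Upper points have residual near $1$, and lower points near $-1$. By (5) and (C1), $\xi^t/\|w^t\|$ is a basic solution with basis $J_s\cup G_t\cup\{*\}$. No residual changes sign between $\xi^t$ and $\xi^{t+1}$, and $\langle w^t,w^{t+1}\rangle>0$. So their rays give adjacent vertices of $\mathrm{LP}(w^t/\|w^t\|)$.

For $t'\in\{t,t+1\}$ write $w^t=\sum_{i\in J_s\cup G_{t'}}\mu_i\tilde a_i$. Applying $Q_s^\top$ and using (5), we find

$$\mu_{G_{t'}}=\frac R{\sigma\theta}\,(M'_{G_{t'}})^{-\top}\zeta_t .$$

These entries are at most $2^{-2k}/\sigma\le\sigma$ in absolute value, and $\|w^t-w_s\|\le\sigma$. Hence the coefficients on $J_s$ remain within $\sigma\ell^{O(1)}$ of $1$ or $1/(q+1)$.

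The multipliers (2) of vertex $t'$ are $\lambda_*=1/2$ and $\lambda_i=\mu_i/(2\sum_j\mu_j)$ on $J_s\cup G_{t'}$. For $t'=t$, (C2) shows that they all lie in $(0,1)$, except for a negative one at $G_t\setminus G_{t+1}$. The only improving edge therefore leads to vertex $t+1$. For $t'=t+1$, (C3) shows that they all lie in $(0,1)$, so that vertex is the unique optimum. Both algorithms must follow the whole chain. □

## 4 Upper Bounds

In Section 4.1 we show that a slow stretch of a run stays near one point, which already proves part 3. In Section 4.2 we show that all strong degeneracy near such a point is confined to two subspaces of dimension about $n^{1/3}$. In Section 4.3 we count iterates by their positions relative to these subspaces.

### 4.1 Progress of One Step

**Lemma 4.1** *There is a constant $C_1$ such that the following hold with probability $1-O(\ell^{-2n})$. All $\|a_i\|\le\ell$. Every basic solution has $|F(\xi)|\ge e^{-C_1nL}$. For every basic solution and every $1\le K\le\ell$, fewer than $K$ nonbasic indices satisfy*

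$$|\rho_i(\xi)|\le\eta_K:=e^{-C_1(1+n/K)L}.$$

**Proof.** The first claim is a Gaussian tail bound. For the other two, fix a basis and a sign. There are at most $2\ell^{n+1}$ choices.

Condition on class $I^-$ and on the deviations of the points of $I^+$ from their average $a^+$. This determines $w$ and all residuals, and $F$ equals a constant plus $\kappa\langle a^+,w\rangle$. So $F$ is Gaussian with standard deviation at least $\sigma/(2\sqrt\ell)$, and the second claim follows by a union bound.

Given the basic points, the other residuals are independent Gaussians of variance $\sigma^2$. The last claim thus fails for a given $K$ with probability at most $\ell^{n+1+K}(\eta_K/\sigma)^K$. □

A run never repeats a basic solution, so events of probability $O(\ell^{-2n})$ contribute $O(1)$ to the expectations. From now on we assume that the data are nonconvex and satisfy Lemma 4.1. Put $\phi_t=F(\xi_t)$ and $\gamma_t=\log(\phi_{t-1}/\phi_t)$.

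**Lemma 4.2** *For either algorithm, $\sum_t\gamma_t=O(nL)$, and for $t\ge2$,*

$$\|w_t-w_{t-1}\|^2\le2\gamma_t,\qquad\|\rho(\xi_t)-\rho(\xi_{t-1})\|_\infty\le\ell^{O(1)}\sqrt{\gamma_t},\qquad\gamma_t\ge e^{-O(nL)}.$$

*For Algorithm 2.3, moreover, $\|\rho(\xi_s)-\rho(\xi_t)\|_\infty\le2\ell\|w_s-w_t\|$ for all $s,t\ge1$.*

**Proof.** The sum is bounded because $e^{-C_1nL}\le\phi_t\le\ell^{O(1)}$. The vertex chosen at step $t$ is $\xi_t/\langle w_{t-1},w_t\rangle$, and its value is below $\phi_{t-1}$. Hence $\langle w_{t-1},w_t\rangle\ge e^{-\gamma_t}$, which gives the first inequality.

In Algorithm 2.3, $\alpha_\pm$ is the $\lceil\kappa\rceil$-th largest value of $\langle a_i,w\rangle$ in its class. It is therefore $\ell$-Lipschitz in $w$.

In Algorithm 2.2, a class that keeps a basic point has $|\Delta\alpha|\le\ell\|\Delta w\|$. If a class keeps none, the $n$ retained points lie in the other class and fix $w$. Then only one $\alpha$ moves, and $F$ has half-integer slope in it. So $|\Delta\alpha|\le2(\phi_{t-1}-\phi_t)\le\ell^{O(1)}\sqrt{\gamma_t}$.

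This proves the bounds on the residuals. An entering index changes its residual by at least $\eta_1$, which gives the lower bound on $\gamma_t$. □

**Proof of Theorem 2.4, part 3.** Let $K=\lceil\sqrt n\rceil$ and consider $2\ell^K+1$ consecutive iterates. Suppose that all residuals stay within $\eta_K$ of their first values. By Lemma 4.1, all the bases then lie in one set of at most $n+K$ indices. This allows at most $2\ell^K$ basic solutions, a contradiction. By Lemma 4.2, one of these steps therefore has $\gamma_t\ge e^{-O(\sqrt nL)}$. Since $\sum\gamma_t=O(nL)$, the bound follows. □

### 4.2 A Common Subspace for All Degeneracies

Put $m=\lceil n^{1/3}\rceil$ and $\delta=e^{-C_2mL}$, where $C_2$ is a sufficiently large constant.

Let $X$ be a matrix with at most $\ell$ rows and at most $\ell$ columns, whose entries are independent Gaussians of variance $\sigma^2$ with arbitrary means. A *test* consists of fixed matrices $U,V$ with $h$ columns, where $\dim\ker U\le3$, and a fixed set $Z$ of $h+m$ rows of $XU+V$. The number $h$ may depend on the test.

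**Lemma 4.3** *Fix a family of at most $\ell^{10m^2}$ tests. With probability at least $1-\delta^{m^2/2}$ there is a subspace $\mathcal S$ of dimension less than $m$ such that*

$$\|(XU+V)_Z\,z\|_\infty\ge\delta\operatorname{dist}(Uz,\mathcal S)\qquad\text{for every test and every }z. \tag{7}$$

**Proof.** In each test, restrict $z$ to a complement of $\ker U\cap\ker V_Z$. This lowers $h$ by at most $3$. The matrix $\Gamma=(XU+V)_Z$ is then injective for some $X$, and hence almost surely.

Start with $\mathcal S=\{0\}$, and suppose that (7) fails for some test and some $z$. Choose an $h\times h$ submatrix $\Gamma_0$ of $\Gamma$ with largest absolute determinant. By Cramer's rule, every column $z'$ of $\Gamma_0^{-1}$ satisfies $\|\Gamma z'\|_\infty\le1$. Expanding $z$ in these columns shows that one of them has

$$\operatorname{dist}(Uz',\mathcal S)>1/(\ell\delta).$$

Add $x=Uz'$ to $\mathcal S$ and repeat. We bound the probability that $m$ vectors $x_1,\dots,x_m$ are added.

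Fix the test, the submatrix and the column in each round. There are $\ell^{O(m^3)}$ choices. In round $j$ take $m$ rows $v$ of $\Gamma$ outside $\Gamma_0$, and define

$$g_{jv}(X)=\Gamma_vz'.$$

Each $g_{jv}$ is a ratio of polynomials of degree at most $\ell$. Its gradient is the rank-one matrix $r_{jv}x_j^\top$, where $r_{jv}$ is the unit vector $e_v$ plus a vector supported on the rows of $\Gamma_0$.

Let $u_j$ be the unit vector along the component of $x_j$ orthogonal to $x_1,\dots,x_{j-1}$. The unit matrix $e_vu_j^\top$ is orthogonal to all gradients of earlier rounds and to the other gradients of round $j$. Its inner product with $\nabla g_{jv}$ exceeds $1/(\ell\delta)$. So the $D=m^2$ gradients span a volume of at least $(\ell\delta)^{-D}$, while all $|g_{jv}|\le1$. By the Cauchy–Binet formula, the Jacobian determinant with respect to some $D$ entries of $X$ is at least $(\ell^2\delta)^{-D}$ in absolute value.

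Fix these $D$ positions and condition on the other entries. By Bézout's theorem, each value of the map $g=(g_{jv})$ has at most $\ell^D$ nonsingular preimages. The area formula [5] states that

$$\int_E|\det g'|=\int\#\big(E\cap g^{-1}(y)\big)\,dy .$$

Hence the event in question has Lebesgue measure at most $(2\ell^3\delta)^D$. The density is at most $\sigma^{-D}$. Summing over all choices gives probability at most $(e^{O(mL)}\delta)^{m^2}\le\delta^{m^2/2}$. □

Put $\eta=\eta_{m^2}\ge e^{-O(mL)}$ and $\varepsilon=e^{-n^2L}$.

**Lemma 4.4** *The following holds with probability $1-O(\ell^{-2n})$. For every basic solution $\xi^\circ$ there are a unit vector $\tilde w$ with $\|\tilde w-w^\circ\|\le\varepsilon$, a set $J\subset I$, and subspaces $\mathcal X,\mathcal Y\subset\mathbb R^J$ of dimension at most $m+2$, such that every basic solution $\xi$ with $\|\rho(\xi)-\rho(\xi^\circ)\|_\infty\le\eta/4$ has these properties.*

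1. *The residuals outside $J$ are nonzero and have the same signs as at $\xi^\circ$.*
2. *At most $m$ indices $i\in J\setminus B(\xi)$ satisfy $|\rho_i(\xi)|<\delta^2\operatorname{dist}(\rho_J(\xi),\mathcal X)$.*
3. *Let $\lambda\in\mathbb R^I$ equal the indicator of $\rho_i(\xi)>0$ outside $B(\xi)$, and let $\sum_i\lambda_ia_i$ be within distance $\nu$ of the line $\mathbb R\tilde w$. Then at most $m+2$ indices $i\in B(\xi)$ satisfy*
$$\operatorname{dist}(\lambda_i,\{0,1\})<\delta^2\operatorname{dist}(\lambda_J,\mathcal Y)-\nu .$$

**Proof.** Fix an $\varepsilon$-net of the unit sphere with at most $e^{O(nL)}\varepsilon^{1-n}$ points. For a net point $\tilde w$ put $b_i=\langle a_i,\tilde w\rangle$. Let $B$ be a set of $n+1$ indices meeting both classes. Call $(\tilde w,B)$ *relevant* if the numbers $b_i$, $i\in B$, differ by at most $2\ell\varepsilon$ within each class. This has probability at most $(2\ell\varepsilon/\sigma)^{n-1}$. The expected number of relevant pairs is therefore at most $e^{O(nL)}$.

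For such a pair put $\tilde\rho_i=b_i-b_j$, where $j$ is the first index of $B$ in the class of $i$. Let $J=\{i\mid|\tilde\rho_i|\le\eta/2\}$. Condition on all $b_i$ and on the points outside $J$. In orthonormal coordinates, the projections of the $a_i$, $i\in J$, onto $\tilde w^\perp$ are the rows of a matrix $X$ as in Lemma 4.3. Let $\mathbf c$ be the sum of the projections of the points with $\tilde\rho_i>\eta/2$.

If $|J|\le n+m^2$, we apply Lemma 4.3 to two families, each of size at most $\ell^{10m^2}$.

- ▷ For $X$, take $z=(x,z_1,z_2,z_3)\in\mathbb R^{n+2}$, $Uz=x$ and $Vz=z_1b_J+z_2\mathbf 1_{J\cap I^+}+z_3\mathbf 1_{J\cap I^-}$. Let $Z$ be any set of $n+2+m$ rows. This gives a subspace $\mathcal S$.
- ▷ For $X^\top$, take disjoint sets $H,P\subset J$ with $|H|=n-2-m$. For $z=(z_H,z_0)$ put $Uz=z_H+z_0\mathbf 1_P$ and $Vz=z_0\mathbf c$. Let $Z$ contain all $n-1$ rows. This gives a subspace $\mathcal Y$.

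Since $m^3\ge n$, the probability of a failure at some relevant pair is at most $e^{O(nL)}\delta^{m^2/2}\le\ell^{-2n}$.

Given $\xi^\circ$, take a nearest net point and $B=B(\xi^\circ)$. This pair is relevant, and $|\tilde\rho_i-\rho_i(\xi^\circ)|\le2\ell\varepsilon<\eta/4$. This proves property 1, and Lemma 4.1 gives $|J|\le n+m^2$.

Let $\mathcal X$ be the sum of $X\mathcal S$ and the range of the matrix $V$ of the first family. We have $\rho_J(\xi)=(XU+V)z$, where $x$ is the projection of $w$. Also $\operatorname{dist}(\rho_J(\xi),\mathcal X)\le\ell^2\operatorname{dist}(x,\mathcal S)$. If property 2 failed, the basis together with $m+1$ exceptional indices would violate (7).

Finally put $d=\operatorname{dist}(\lambda_J,\mathcal Y)$ and $\vartheta=\delta^2d-\nu$, and suppose that property 3 fails. Then $\vartheta>0$. Round $m+3$ exceptional coordinates of $\lambda_J$ to $0$ or $1$. The result has the form $Uz$, with $z_0=1$, in the second family. Since $\|X^\top\lambda_J+\mathbf c\|\le\nu$, inequality (7) gives

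$$\delta(d-\ell\vartheta)\le\nu+\ell^2\vartheta .$$

Hence $\delta d\le2\ell^2(\nu+\vartheta)=2\ell^2\delta^2d$, which is impossible. □

### 4.3 Counting the Steps of Successive Linear Programming

Consider a run of Algorithm 2.3, and assume the conclusion of Lemma 4.4. Let $\lambda^t,\psi_t$ be the multipliers of the optimal vertex at step $t$. Then $\lambda^t\in[0,1]^I$ and $\phi_t\le\psi_t\le\phi_{t-1}$. For $s,t\ge1$, identity (3) becomes

$$E(t,s):=\sum_{i\in I}|\lambda_i^t-\lambda_i^s|\,|\rho_i(\xi_s)|=(\phi_s-\psi_t)+\frac{\psi_t}2\|w_s-w_{t-1}\|^2. \tag{8}$$

We measure distances between iterates by the metric

$$\Delta(s,t)=\max\big\{\|w_s-w_t\|,\ |\log(\phi_s/\phi_t)|^{1/2}\big\}.$$

A *block* is an interval $\{t_0,\dots,t_0+N\}$ with $t_0\ge1$ and $N=2\ell^{4m+6}+1$. Its *drop* is $\log(\phi_{t_0}/\phi_{t_0+N})$. By Lemma 4.2, a block of drop $g$ has diameter at most $\sqrt{2Ng}$. Put $R_0=\eta/(8\ell)$.

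**Proposition 4.5** *Let $\varepsilon\le r\le R\le R_0$. Consider blocks of diameter at most $r$, all lying within distance $R$ of one iterate of index at least $1$. If their mutual distances exceed $\delta^{-3}\sqrt{Rr}$, there are at most $e^{O(mL)}$ of them.*

**Proof.** Apply Lemma 4.4 at the central iterate, and let $\phi$ be its value. By Lemma 4.2, the conclusions apply to all iterates in the blocks. Their values are within a factor $2$ of $\phi$. For any $t$ in a block, other than its first index, (2) shows that property 3 applies to $\lambda^t$ with $\nu=4\phi R$. Put

$$p_t=\operatorname{dist}(\rho_J(\xi_t),\mathcal X),\qquad d_t=\operatorname{dist}(\lambda_J^t,\mathcal Y).$$

We first find in each block an iterate at which $p_td_t$ is small. At most $\ell^{4m+6}$ bases are obtained from a given one by exchanging at most $2m+2$ indices. So each block contains $s,t>t_0$ with $|B(\xi_t)\setminus B(\xi_s)|\ge2m+3$. By properties 2 and 3, some $i$ in this difference satisfies

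$$|\rho_i(\xi_s)|\ge\delta^2p_s,\qquad|\lambda_i^t-\lambda_i^s|\ge\delta^2d_t-4\phi R.$$

Since $\rho_i(\xi_t)=0$, we also have $|\rho_i(\xi_s)|\le2\ell r$. Moreover $E(t,s)=O(\phi r^2)$ by (8). Therefore

$$\delta^4p_sd_t\le E(t,s)+8\ell\phi Rr .$$

Thus $p_sd_t\le\Theta:=C_3\ell\delta^{-4}\phi Rr$ for a constant $C_3$. By symmetry $p_td_s\le\Theta$. Multiplying these inequalities shows that $p_sd_s\le\Theta$ or $p_td_t\le\Theta$. Select one such iterate from each block.

Next we assign a type to each selected iterate $t$. Let $\hat p$ be the least power of two not below $\max\{p_t,\Theta/\ell\}$, and put $\hat d=2\Theta/\hat p$. Since $d_t\le\ell$ and $p_td_t\le\Theta$, we have $d_t\le\hat d$. Let $x\in\mathcal X$ and $y\in\mathcal Y$ be nearest to $\rho_J(\xi_t)$ and $\lambda_J^t$. The *type* consists of $\hat p$ and the signs, in $\{-,0,+\}$, of

$$x_i\pm\hat p,\qquad y_i\pm\hat d,\qquad y_i-1\pm\hat d\qquad(i\in J).$$

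There are $O(n^2L)$ possible values of $\hat p$. For each of them, the signs describe faces of two arrangements of at most $4\ell$ hyperplanes in dimension at most $m+2$. So there are at most $e^{O(mL)}$ types.

Suppose that two selected iterates $s<t$ have the same type. In $E(t,s)$ the terms outside $J$ vanish by property 1. The terms with $|x_i|>\hat p$ vanish too, since both residuals then have the same nonzero sign. In any remaining nonzero term, $|\rho_i(\xi_s)|\le2\hat p$ and $\lambda_i^s\in\{0,1\}$, and the common type gives $|\lambda_i^t-\lambda_i^s|\le2\hat d$. Hence

$$E(t,s)\le4\ell\hat p\hat d=8\ell\Theta .$$

On the other hand, $s\le t-1$ and (8) give $E(t,s)\ge\phi\,\Delta(s,t-1)^2/4$. It follows that $\Delta(s,t-1)^2=O(\ell^2\delta^{-4}Rr)$, contrary to the separation of the blocks. So the selected iterates have distinct types. □

**Proof of Theorem 2.4, part 2.** Cut the run, from index $1$ on, into disjoint consecutive blocks and a remainder of at most $N$ iterates. By Lemma 4.2 the drops fall into $O(nL)$ dyadic intervals $[g,2g)$, with $g\ge e^{-O(nL)}$. Fix one interval, and put $r=2\sqrt{Ng}\ge\varepsilon$ and $r'=\delta^{-8}r$.

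Let $P(R)$ be the largest number of blocks with drop in this interval whose first iterates are pairwise within distance $R$. The values of $\log\phi$ at these iterates differ by at least $g$, so

$$P(2r')\le1+4r'^2/g\le e^{O(mL)}. \tag{9}$$

Let $r'\le R\le R_0/2$, and consider a family counted by $P(R)$. Take a maximal subfamily whose first iterates are more than $\sqrt{Rr'}/2$ apart. Proposition 4.5, with radius $2R$, bounds its size by $e^{O(mL)}$. Every other first iterate is within $\sqrt{Rr'}/2$ of one of these. Hence

$$P(R)\le e^{O(mL)}\,P\big(\sqrt{Rr'}\big). \tag{10}$$

Each use of (10) halves $\log(R/r')$, which is initially at most $O(nL)$. After $O(\log(nL))=O(L)$ uses, (9) applies. Thus $P(R_0/2)\le e^{O(mL^2)}$.

Summing over the dyadic intervals, we see that a stretch of the run of diameter at most $R_0/2$ has at most $T_0=e^{O(mL^2)}$ iterates. By Lemma 4.2, any $T_0$ consecutive steps therefore decrease $\log\phi$ by at least $R_0^2/(8T_0)$. The total decrease is $O(nL)$, so the run has at most $e^{O(mL^2)}$ steps. □

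## 5 Relation to Other Results on Local Search

### 5.1 Worst-Case Results

For the CGS model, [6, 13] prove finite termination. By homogeneity, the nonconvex case amounts to maximizing the Euclidean norm over a polytope; see [8] for the complexity of solving that problem globally.

The closest lower bound is that of Bach, Disser, Huiberts and Mosis [3]. They show that the active-set method for convex quadratic maximization needs exponentially many steps in the worst case under every pivot rule, using a polytope whose projection follows a parabola. Lemma 3.1 uses the same idea, realized through the sawtooth description of the parabola [4, 14], and we claim no novelty for its worst-case content. Such constructions need exponential precision. The new point is Lemma 3.2, which recovers that precision from noise of inverse-polynomial size.

### 5.2 Smoothed Results

The bounds in [1, 2] allow the initial solution to depend on the noise, as we do. Theorem 2.4 rules out any polynomial or quasi-polynomial bound of this form for the CGS model. Michel and Scott [9] obtained a superpolynomial smoothed lower bound for the 3-flip neighborhood of max-cut, for a suitably chosen sequence of moves. In our example no choice of moves avoids the long run.

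The second moment calculation in Lemma 3.2 follows the approach used for random number partitioning [7]. The proof of part 3 is a potential argument of the kind used in [1, 2]. The improvement from $1/2$ to the exact exponent $1/3$ comes from the common subspace of Lemma 4.3 and the primal-dual count of Proposition 4.5.

## 6 Concluding Remarks

We determined the smoothed complexity of successive linear programming for the nonconvex CGS model to be $\exp(n^{1/3+o(1)})$. We also showed that the pivoting method has superpolynomial but subexponential smoothed complexity under every pivot rule.

For the pivoting method we have only placed the exponent between $1/3$ and $1/2$. Identity (8) uses $\lambda^t\in[0,1]^I$, which fails for single pivots. Also, the lower bound needs $\sigma\le\ell^{-c}$ and an initial solution chosen after the noise. It does not show that the particular initial solution proposed in [6] is slow, or that slow initial solutions exist for purely Gaussian data.
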